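# The Cost of Forgetting: Exact Memory Requirements for Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam can move in the wrong direction when large gradients are rare, because its denominator forgets them. Expectigrad avoids this by averaging all past squared gradients with equal weight, although existing theory suggests that any growing averaging window would do. We determine how much memory is needed when the gradients are only stationary, ergodic and integrable. Expectigrad goes the right way on every such stream. In contrast, every method that slows down under large gradients and adapts in sublinear time fails on one. For Adam with a growing window, the necessary and sufficient window length is the size of the error in the law of large numbers for the gradients. A second threshold, near $t/\log t$, separates oscillation from permanent divergence. We also give an exact convergence condition for convex problems on a box. With the usual $1/\sqrt t$ learning rate and integrable gradients, it holds precisely when the window is a constant fraction of the history.

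## 1 Introduction

Adam (Kingma & Ba, 2015) divides each step by the root of an exponential moving average (EMA) of squared gradients. Reddi et al. (2018) found a linear problem with rare, large gradients on which this sends the iterate the wrong way. Related biases arise for asymmetric noise (Dereich et al., 2025) and for rare tokens (Kar, 2026). Daley & Amato (2020) argued that the EMA should be replaced, and asked for methods that are robust to such gradients by design. Their method, Expectigrad, uses the arithmetic mean of the whole history, a denominator that also appears in AdamNC (Reddi et al., 2018) and AdaFom (Chen et al., 2019). They analyzed it on the periodic counterexample and on problems with bounded gradients.

Existing results make this remedy look stronger than necessary. For unbiased gradients with bounded second moment, Zou et al. (2019) proved convergence with a window of length $t^a$ for any $0<a\le1$ and a matching learning rate. Massé & Ollivier (2020) obtained local convergence with growing windows under quantitative assumptions on time averages. On finite sums, a large constant window already reaches a neighborhood of the stationary points (Zhang et al., 2022). Long memory can also slow progress (Kim, 2026).

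These guarantees limit how large or how irregular the rare gradients can be. Heavy-tailed gradient noise has been reported in deep networks (Şimşekli et al., 2019), and training data are often dependent. The heavy-tailed analyses of AdaGrad (Liu, 2025) and Adam (arXiv:2612.33258) concern conditionally centered noise. Dependent data have been studied for mirror descent under mixing conditions (Duchi et al., 2012), and as a source of error for adaptive methods (An & Huo, 2026). To our knowledge, it was not known which denominators remain safe when one assumes only what the ergodic theorem needs.

We answer this question. We first prove an impossibility theorem for arbitrary update rules: robustness, damping of large gradients and quick adaptation cannot hold together. For Adam with a growing window, we match it with a positive result and obtain the exact memory requirement. Without further information about the data, the window must be proportional to the elapsed time, as it is for the arithmetic mean. We then show that a single problem defeats every window $t^a$ with $0<a<1$ and every sufficiently long constant window. Finally, we extend the characterization to multidimensional convex problems. The results for Adam and Expectigrad allow any momentum constant.

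## 2 Preliminaries

Vectors are bold, and arithmetic on them is componentwise. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Intervals of time are sets of integers.

Until Section 5, the loss at time $t$ is $g_tx$ with $x\in\mathbb R$. In the Reddi Problem, as Daley & Amato (2020) call it, $g_t=C$ once every $N$ steps and $g_t=-1$ otherwise, with $C>N-1$. We allow any random sequence with the following properties.

**Assumption 1.** $(g_t)_{t\ge1}$ is stationary and ergodic.

**Assumption 2.** $\mathbb E|g_1|<\infty$ and $\mu:=\mathbb E g_1>0$.

We call such a sequence a *Reddi stream*. Examples include the periodic problem with a uniformly random phase and its i.i.d. variant. The expected loss is $\mu x$, so we call a method *robust* on a class of streams if $x_t\to-\infty$ almost surely on each of them. By Birkhoff's theorem, SGD with a constant learning rate is robust on all Reddi streams.

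To grade the streams, let $\phi$ be positive and nondecreasing, with $\phi(t)/t$ nonincreasing and $\phi(t)/\sqrt t\to\infty$. Let $\mathcal R(\phi)$ be the class of Reddi streams for which
$$\sum_{k\le t}g_k-\mu t=o(\phi(t))\quad\text{almost surely.}$$
The choice $\phi(t)=t$ gives all Reddi streams.

## 3 Algorithm

Adam and Expectigrad belong to one family, indexed by a *memory length* $W_t=1/(1-\beta_{2,t})$.

> **Algorithm 1.** Choose $\epsilon>0$, $\beta\in[0,1)$, learning rates $\alpha_t$ and memory lengths $W_t$. Set $v_0=0$. For $t=1,2,\dots$:
> $$v_t=\Big(1-\frac1{W_t}\Big)v_{t-1}+\frac{g_t^2}{W_t},\qquad w_t=\frac1{\epsilon+\sqrt{v_t}},$$
> $$u_t=(1-\beta)\sum_{k\le t}\beta^{t-k}w_tg_k\ \text{ (inner momentum)}\quad\text{or}\quad u_t=(1-\beta)\sum_{k\le t}\beta^{t-k}w_kg_k\ \text{ (outer momentum)},$$
> $$x_t=x_{t-1}-\alpha_tu_t.$$

**Assumption 3.** $W_1=1$, $W_t$ is nondecreasing, and $W_t/t$ is nonincreasing.

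We say that the memory is *growing* if $W_t\to\infty$. Bias-corrected Adam has $W_t=(1-\beta_2^t)/(1-\beta_2)$, and the schedule of Shazeer & Stern (2018) is $W_t=t^{0.8}$. The arithmetic mean is $W_t=t$. Expectigrad combines it with outer momentum and a sparsity counter: it sets $v_t=n_t^{-1}\sum_{k\le t}g_k^2$, where $n_t$ counts the nonzero gradients so far.

Until Section 5, $\alpha_t$ is nonincreasing with a limit $\alpha>0$. This covers a constant learning rate, with or without the bias correction $1/(1-\beta^t)$.

## 4 Comparison with related methods

### 4.1 Methods that forget

Our first result concerns any deterministic rule that computes $x_t-x_{t-1}$ from $g_1,\dots,g_t$. For an interval $I\subseteq[1,T]$, let $\Delta_I=\sum_{t\in I}(x_t-x_{t-1})$.

**Definition.** A method *adapts within time* $\tau(T)\ge1$ if it has both of the following properties.

- **Recovery.** There is $c>0$ such that $\Delta_I\ge c|I|-K\tau(T)$ whenever $g_t=-1$ throughout $I$.
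- **Damping.** For all $D,\delta>0$ there is $M>0$ such that the following holds for every $N$. Call a gradient a *spike* if it is at most $-M\sqrt N$. If any $N$ consecutive steps of $I$ include a spike, and all other gradients in $I$ lie in $[-D,D]$, then $\Delta_I\ge-\delta|I|-K\tau(T)$.

Here $K$ may depend on $D$, $\delta$, $N$ and an upper bound $B$ on $\max_{t\le T}|g_t|$, but not otherwise on $T$, $I$ or the gradients.

Recovery says that the method follows a steady gradient after a transient. Damping says that it slows down when spikes raise the mean square to $M^2$. Algorithm 1 with growing memory adapts within time $W_T$, and Yogi (Zaheer et al., 2018) adapts within time $1$. We verify both facts in Appendix B.

**Theorem 1.** (Fast adaptation precludes robustness.) *Suppose a method adapts within time $\tau$ and $\liminf_T\tau(T)/\phi(T)=0$. Then there is a stream in $\mathcal R(\phi)$, with $\mathbb E|g_1|^p<\infty$ for every $p<2$, on which $\limsup_t x_t=+\infty$ almost surely. In particular, no method that adapts within time $o(T)$ is robust on all Reddi streams.*

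The proof is in Appendix B. Spikes of negligible total mass keep the method almost still while the other gradients point the right way on average. The spikes pause during occasional stretches of wrong-way gradients, and the method speeds up exactly then. Repeating this pattern on ever longer scales produces a stationary stream. The multiscale construction follows the classical counterexamples for moving averages and for rates in the ergodic theorem (Akcoglu & del Junco, 1975; Krengel, 1978).

### 4.2 Arithmetic mean normalization

For Algorithm 1, the obstruction in Theorem 1 is the only one.

**Theorem 2.** (Exact memory requirement.) *Let $\beta\in[0,1)$ and $\epsilon>0$ be arbitrary.*

*(a) Algorithm 1 with growing memory and either momentum is robust on $\mathcal R(\phi)$ if and only if*
$$\inf_t W_t/\phi(t)>0.$$
*In particular, it is robust on all Reddi streams if and only if $\inf_tW_t/t>0$.*

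*(b) Expectigrad, including its counter and momentum, satisfies $x_T/\sqrt T\to-\infty$ almost surely on every Reddi stream.*

*(c) On Reddi streams with finite variance, every growing memory is robust.*

The proof is in Appendix C. It compares the memory with the largest setback that the partial sums of the gradients will suffer after time $t$. The stepsize needs order $W_t$ steps to grow by a constant factor, so setbacks much smaller than $W_t$ cannot be amplified. The same argument shows that AMSGrad, whose denominator never decreases, is robust.

Part (b) contains Theorem 1 of Daley & Amato (2020), which concerns the periodic problem with $\beta=0$. It also repairs the proof of that theorem, which treats the running mean of squares as increasing after a spike, when in fact it decreases. Part (c) explains why finite-variance analyses do not detect the need for long memory.

Theorem 1 produces arbitrarily large excursions in the wrong direction. Whether the iterate must come back is governed by a second threshold.

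**Theorem 3.** (Oscillation versus permanent divergence.) *Consider Algorithm 1 with either momentum.*

*(a) If $W_t\ge ct/\log t$ for some $c>0$ and all large $t$, then $\liminf_tx_t=-\infty$ almost surely on every Reddi stream.*

*(b) For each $p\in[1,2)$ there is one Reddi stream with $\mathbb E|g_1|^p<\infty$ and the following property. For all $\beta$ and $\epsilon$ there is $W^*$ such that $x_t\to+\infty$ almost surely whenever $\sup_tW_t>W^*$ and $W_t=O(t/\log^{1+c}t)$ for some $c>0$.*

The proof is in Appendix D. In part (b), the problem is fixed before the hyperparameters. It defeats Adam for all $\beta_2$ sufficiently close to $1$, and every schedule $\beta_{2,t}=1-t^{-a}$ with $0<a<1$. Table 1 collects the three regimes.

| Growing memory | Behavior on Reddi streams |
|---|---|
| $W_t\asymp t$ | $x_t\to-\infty$ on every stream |
| $t/\log t\lesssim W_t=o(t)$ | $\liminf x_t=-\infty$ on every stream, but $\limsup x_t=+\infty$ on some |
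| $W_t\lesssim t/\log^{1+c}t$ | $x_t\to+\infty$ on one fixed stream |

*Table 1: The effect of memory length on the direction of travel.*

### 4.3 Outer momentum

Expectigrad applies momentum after normalization, as does LaProp (Ziyin et al., 2020). This order affects none of the thresholds above. By Lemma 2, either form of momentum changes the total weight of each gradient by at most a constant factor and preserves the limit on how fast the weights can grow. In this setting, Expectigrad's robustness comes from its denominator.

## 5 Convergence analysis

We now turn to convex problems. Let $\mathcal X\subset\mathbb R^d$ be a compact box and let $(\xi_t)$ be stationary and ergodic. Let $l(\cdot,\xi)$ be convex and $G(\xi)$-Lipschitz on $\mathcal X$, with $l(\mathbf x,\xi_1)$ integrable, and put $f(\mathbf x)=\mathbb E\,l(\mathbf x,\xi_1)$. We run Algorithm 1 in each component with subgradients $\mathbf g_t\in\partial l(\mathbf x_{t-1},\xi_t)$ of norm at most $G(\xi_t)$, and project onto $\mathcal X$ after each step.

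**Theorem 4.** (Exact condition for convex problems.) *Let $1\le p<2$ and let the memory be growing. Let $\alpha_t$ be nonincreasing, with $\alpha_t\to0$, $\inf_t\alpha_t\sqrt t>0$ and $\inf_t\alpha_{2t}/\alpha_t>0$. Then*
$$\frac1T\sum_{t\le T}f(\mathbf x_t)\to\min_{\mathcal X}f\quad\text{almost surely}$$
*on every such problem with $\mathbb E\,G(\xi_1)^p<\infty$ if and only if*
$$\inf_t\ \alpha_tW_t^{3/2-1/p}>0.$$

The proof is in Appendix E. The positive half builds on the regret argument for AdaGrad (Duchi et al., 2011) and on the use of slowly moving iterates for dependent data (Duchi et al., 2012).

Consider the usual learning rate $\alpha_t\asymp1/\sqrt t$. First, the arithmetic mean $W_t=t$ converges with only an integrable Lipschitz constant, and it needs neither clipping nor a mixing assumption. Second, for $p=1$ no sublinear growing memory has this property. Third, for general $p$ the required memory is exactly of order $t^{p/(3p-2)}$. For example, $W_t=t^{0.8}$ suffices if and only if $p\ge8/7$.

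## 6 Conclusion

We determined how much an Adam-type denominator must remember when gradients are heavy-tailed and dependent. Over all integrable ergodic streams, the memory must be proportional to the elapsed time, and no rule that both damps and recovers in sublinear time is robust. The arithmetic mean therefore has the shortest safe memory, up to a constant factor.

Our counterexamples are strongly dependent, and by Theorem 2(c) infinite variance is essential for defeating a growing memory on linear problems. Theorem 3 leaves open the narrow range between $t/\log t$ and $t/\log^{1+c}t$. We also do not treat nonconvex objectives, or the sparsity counter in Theorem 4.

## References

- M. Akcoglu and A. del Junco. Convergence of averages of point transformations. *Proc. AMS*, 1975.
- S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.
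- X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.
- B. Daley and C. Amato. Expectigrad: Fast stochastic optimization with robust convergence properties. arXiv:2010.01356, 2020.
- S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675, 2025.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- A. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *J. Math. Mech.*, 1965.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
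- U. Krengel. On the speed of convergence in the ergodic theorem. *Monatsh. Math.*, 1978.
- Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. Preprint, 2025.
- R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 1962.
- P.-Y. Massé and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.
- U. Şimşekli, L. Sagun and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- *The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$.* arXiv:2612.33258, 2026.
- M. Zaheer, S. Reddi, D. Sachan, S. Kale and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.
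- Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
- L. Ziyin, Z. Wang and M. Ueda. LaProp: Separating momentum and adaptivity in Adam. Preprint, 2020.
- F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

## A Lemmas from Assumptions 1–3

We use the ergodic theorem in its usual form: averages of an integrable stationary ergodic sequence converge to its mean almost surely and in $L^1$. In particular, the $t$-th term is $o(t)$ almost surely. Constants hidden in $O(\cdot)$ may depend on the sample path.

Assumption 3 gives $W_t\le t$, $0\le W_t-W_{t-1}\le1$, and $W_k\ge(k/t)W_t$ for $k\le t$. Unrolling the recursion,
$$v_t=\sum_{k\le t}a_{t,k}g_k^2,\qquad a_{t,k}=\frac1{W_k}\prod_{j=k+1}^t\Big(1-\frac1{W_j}\Big).$$

**Lemma 1.**

*(i) The weights $a_{t,k}$ sum to $1$, are nondecreasing in $k$, and are at most $1/W_t$.*

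*(ii) If $t-k\le W_t/3$, then $a_{t,k}\ge1/(2W_t)$.*

*(iii) There is $c_0\ge1$, depending only on the schedule, such that $a_{t,k}\le c_0W_t^{-1}e^{-(t-k)/(2W_t)}$.*

*(iv) If $g_k=-1$ for $s<k\le t$, then $v_t\le1+v_se^{-(t-s)/W_t}$.*

*(v) Let $Y_k\ge0$ be stationary, ergodic and integrable, and put $z_t=W_t^{-1}\sum_{k\le t}e^{-(t-k)/(4W_t)}Y_k$. Then $\limsup_T\frac1T\sum_{t\le T}z_t\le20\,\mathbb EY_1$ almost surely.*

*Proof.* The weights sum to $1$ because $W_1=1$. Also $a_{t,t}=1/W_t$ and
$$a_{t,k}=a_{t,k+1}\frac{W_{k+1}-1}{W_k},\qquad \frac{W_{k+1}-1}{W_k}\le1+\frac1k-\frac1{W_k}\le1. \tag{1}$$
This proves (i). In (ii) we have $k\ge2t/3$, so $W_k\ge2W_t/3$. The product defining $a_{t,k}$ is then at least $1-(t-k)/W_k\ge1/2$.

For (iii), if $W_t>t/2$ for all $t$, take $c_0=e$. Otherwise $W_k\le k/2$ for all large $k$, and the ratio in (1) is at most $1-1/(2W_t)$ for all such $k\le t$. The finitely many remaining ratios are absorbed in $c_0$. Part (iv) follows directly from the recursion.

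For (v), note that $W_T/2\le W_t\le W_T$ when $T/2<t\le T$. Summing a geometric series gives $\sum_{T/2<t\le T}z_t\le10\sum_{k\le T}Y_k$. Add these bounds over dyadic blocks and apply the ergodic theorem. ∎

Since $v_{t+1}\ge(1-1/W_t)v_t$, we have $w_{t+1}\le(1+1/W_t)w_t$ whenever $W_t\ge2$. Hence, if $\sup_tW_t>2/(1-\beta)$, there is $k_0\ge2$ such that
$$W_{k_0}\ge\frac2{1-\beta},\qquad w_{t+1}\le\Big(1+\frac1{W_t}\Big)w_t\quad(t\ge k_0). \tag{2}$$
The next two lemmas use nothing about the denominator except (2), $0<w_t\le1/\epsilon$ and $0\le W_t-W_{t-1}\le1$. They hold path by path for any positive nonincreasing sequence $\lambda_t$, which may be random.

**Lemma 2.** *Let $\theta=(1+\beta)/2$. For $t\ge k\ge k_0$, the coefficient of $g_k$ in $u_t$ is at most $(1-\beta)\theta^{t-k}w_k$. For each $T$ we can write $\sum_{t\le T}\lambda_tu_t=\sum_{k\le T}\pi_kg_k$, where $(1-\beta)\lambda_kw_k\le\pi_k\le\lambda_1/\epsilon$ and, for $k\ge k_0$,*
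$$\pi_k\le2\lambda_kw_k,\qquad\pi_{k+1}\le(1+1/W_k)\pi_k.$$

*Proof.* The first claim follows from (2) and $\beta(1+1/W_k)\le\theta$. For inner momentum,
$$\pi_k=(1-\beta)\sum_{j=0}^{T-k}\beta^j\lambda_{k+j}w_{k+j}.$$
For outer momentum, $w_{k+j}$ is replaced by $w_k$. The term $j=0$ gives the lower bound, and geometric series give both upper bounds. Comparing $\pi_{k+1}$ with $\pi_k$ term by term, using (2), gives the last inequality. ∎

Define the future setback
$$Q_t=\sup_{n\ge t}\sum_{k=t+1}^n\Big(\frac\mu2-g_k\Big)\ge0.$$
This is the variable used in Garsia's (1965) proof of the maximal ergodic theorem and in Loynes's (1962) construction of a stationary queue. It is finite almost surely, and $(g_t,Q_{t-1})$ is stationary and ergodic. Put $e_1=0$ and
$$e_t=(|g_t|+\mu)\,\mathbf 1\{Q_{t-1}>\mu W_{t-1}/4\}\qquad(t\ge2).$$

**Lemma 3.** *On a stream in $\mathcal R(\phi)$, almost surely $Q_t=o(\phi(t))$ and*
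$$\sum_{t\le T}\lambda_tu_t\ \ge\ \frac{(1-\beta)\mu}4\sum_{t\le T}\lambda_tw_t-2\sum_{t\le T}\lambda_tw_te_t-O(1). \tag{3}$$

*Proof.* Let $E_n=\sum_{k\le n}g_k-\mu n$ and fix $0<\delta\le\mu/(2\phi(1))$. For large $t$ and all $n\ge t$,
$$|E_n|\le\delta\phi(n)\le\delta\phi(t)+\delta\phi(1)(n-t).$$
Hence $Q_t=\sup_{n\ge t}\big(E_t-E_n-\mu(n-t)/2\big)\le2\delta\phi(t)$, which proves the first claim.

Let $R_t=\min(Q_t,\mu W_t/4)$. We claim that for $t\ge2$,
$$g_t\ge\mu/2+R_t-R_{t-1}-e_t. \tag{4}$$
If $e_t=0$, then $R_{t-1}=Q_{t-1}\ge\mu/2-g_t+Q_t$, and (4) follows. Otherwise $R_t-R_{t-1}\le\mu/4$, and the right side of (4) is at most $-|g_t|$.

By summation by parts and Lemma 2,
$$\sum_{k=k_0}^T\pi_k(R_k-R_{k-1})\ge-\pi_{k_0}R_{k_0-1}-\sum_{k=k_0}^{T-1}\frac{\pi_kR_k}{W_k}\ge-O(1)-\frac\mu4\sum_{k=k_0}^T\pi_k.$$
Multiply (4) by $\pi_t$, sum from $k_0$ to $T$, and insert the bounds on $\pi_t$. The earlier terms contribute $O(1)$. ∎

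Our counterexamples use a uniformly random 2-adic integer $\omega$, that is, an infinite string of fair binary digits. A sequence whose period is a power of two defines a function of $\omega$ through its last digits. Adding $1$ preserves the uniform measure and is ergodic. Thus $g_t=F(\omega+t)$ is stationary and ergodic for every measurable $F$.

**Lemma 4.** *Let $F_0,F_1,\dots$ have periods that are powers of two, and let $T_n$ increase to infinity. Suppose that $\sum_n\|F_n-F_{n-1}\|_{L^p}<\infty$ and*
$$\sum_n\mathbb P\big(F_n(\omega+t)\ne F_{n-1}(\omega+t)\text{ for some }1\le t\le T_{n-1}\big)<\infty.$$
*Then $F_n$ converges almost surely and in $L^p$ to some $F$. Almost surely, for all large $n$, $F(\omega+t)=F_n(\omega+t)$ for every $1\le t\le T_n$.*

*Proof.* The first hypothesis gives the convergence. The second gives the last statement by the Borel–Cantelli lemma. ∎

## B Proof of Theorem 1

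**Construction.** Start with $F_0\equiv1$ and $T_0=1$. Suppose $F_{n-1}$ has mean $1$ and its period is a power of two. Put $D=\|F_{n-1}\|_\infty+3$ and make the following choices in order.

1. Take a power of one half, $\eta$, with $D\sqrt{2\eta}\le2^{-n-1}$. Put $\delta=c\eta/16$, and take $M$ from the damping property.

2. Let $N$ be a power of two that is a multiple of the period of $F_{n-1}$, and put $C=\lceil M\sqrt N+D\rceil$. Let $\sigma$ be $N$-periodic, each period consisting of one entry $-C$, then $C$ ones, then zeros. Take $N$ so large that
$$\eta N\ge\max(C+1,T_{n-1}),\qquad\|\sigma\|_{L^{2-1/n}}\le2^{-n-1},\qquad C\le2^{-n}\phi(\eta N).$$
This is possible because $C=O(\sqrt N)$ and $\phi(t)/\sqrt t\to\infty$. Let $K$ serve for both recovery and damping with $B=C+D$.

3. For a time $T$, let $P$ be the power of two in $(T/4,T/2]$. Let $L$ be the least power of two that is at least $\max\big(N,32K\tau(T)/(c\eta)\big)$. Along a subsequence, $L=o(\phi(T))$. Since $\phi(T)\le\phi(1)T$ and $\phi(\eta P)\ge\eta\phi(T)/4$, we can take $T=T_n>T_{n-1}$ with
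$$L\le\eta P,\qquad2L+2ND\le2^{-n}\phi(\eta P),\qquad c\eta T/8\ge n.$$

Split the first $2\eta P$ positions of a period of length $P$ into blocks of length $L$, labeled alternately *quiet* and *refund*. Call the other positions *ordinary*. Define
$$F_n=\begin{cases}-1&\text{at quiet positions,}\\F_{n-1}+\sigma+2&\text{at refund positions,}\\F_{n-1}+\sigma&\text{at ordinary positions.}\end{cases}$$
Then $F_n$ has mean $1$.

**The limit belongs to $\mathcal R(\phi)$.** Let $h_n=F_n-F_{n-1}$. Since $|h_n|\le|\sigma|+D\,\mathbf 1\{\text{not ordinary}\}$, we have $\|h_n\|_{L^{2-1/n}}\le2^{-n}$.

Let $\Omega_n$ be the event that $\omega+t$ is ordinary for $1\le t\le\eta P$ and that $\sigma(\omega+t)=0$ for $1\le t\le\eta N$. Its complement has probability at most $5\eta$, which is summable over $n$. By Lemma 4, $g_t=F(\omega+t)$ is a Reddi stream with mean $1$ and finite moments of all orders below $2$.

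The function $h_n$ is a sum of two parts. One equals $-2$ on quiet blocks, $2$ on refund blocks and $0$ elsewhere. The other sums to zero over each aligned block of length $N$, with partial sums at most $ND$ in absolute value. Hence the sum of $h_n$ over any interval is at most $2L+2ND$ in absolute value. Over an interval of ordinary positions, the bound is $C$.

On $\Omega_n$, considering the ranges $t\le\eta N$, $\eta N<t\le\eta P$ and $t>\eta P$ gives
$$\Big|\sum_{s\le t}h_n(\omega+s)\Big|\le2^{-n}\phi(t)\qquad\text{for all }t.$$
Each fixed $h_n$ has bounded partial sums, and almost surely all but finitely many $\Omega_n$ occur. Therefore $\sum_{s\le t}g_s-t=o(\phi(t))$.

**Divergence.** For large $n$, the stream agrees with $F_n$ on $[1,T]$, where $T=T_n$. Cut this interval at the boundaries of aligned blocks of length $L$. There are at most $2T/L$ pieces. Recovery applies to the quiet pieces, whose total length is at least $\eta T/4$, and damping applies to all the others. Thus
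$$x_T-x_0\ge\frac{c\eta T}4-\delta T-\frac{2T}LK\tau(T)\ge\frac{c\eta T}8\ge n.\qquad∎$$

**Verification for Algorithm 1 and Yogi.** Suppose the gradients are bounded by $B$. Each step then has size at most $\alpha_1B/\epsilon$, so deleting the first $O(\tau(T))$ steps of $I$ changes $\Delta_I$ by $O(\tau(T))$. Gradients preceding the remaining interval $I'$ contribute at most $\alpha_1B/((1-\beta)\epsilon)$ in total to the steps in $I'$.

If $v_t\le2$ and $g_t=-1$ on $I'$, the gradients in $I'$ contribute at least $\alpha(1-\beta)/(\epsilon+2)$ per step. If $v_t\ge V$ and $g_t\le D$ on $I'$, they contribute at least $-\alpha_1D/\sqrt V$ per step. It therefore suffices to bound $v_t$ after a transient.

For Algorithm 1 with growing memory, Lemma 1(iv) gives $v_t\le2$ after $O(W_T)$ steps with gradient $-1$. For damping, $W_t\ge6N$ outside a fixed initial segment. If also $[t-W_t/3,t]\subseteq I$, this window contains at least $W_t/(6N)$ spikes, so $v_t\ge M^2/12$ by Lemma 1(ii).

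Yogi uses inner momentum and $v_t=v_{t-1}-\gamma\,\mathrm{sign}(v_{t-1}-g_t^2)g_t^2$ with a fixed $\gamma\in(0,1)$. Here $v_t\le\max(v_0,2B^2)$. Under the gradient $-1$, it falls by $\gamma$ per step until it is at most $2$, and it stays at most $2$. A spike leaves $v_t\ge\min(\gamma,1-\gamma)M^2N$, and each other step removes at most $\gamma D^2$. After $N$ steps of $I$ we therefore have $v_t\ge\min(\gamma,1-\gamma)M^2-\gamma D^2$, which tends to infinity with $M$.

## C Proof of Theorem 2

**(a)** Necessity is Theorem 1 with $\tau(T)=W_T$.

For sufficiency, Lemma 3 gives $Q_t=o(\phi(t))=o(W_t)$, so only finitely many $e_t$ are nonzero. Taking $\lambda_t=\alpha_t$ in (3),
$$x_0-x_T\ge\frac{(1-\beta)\mu\alpha}4\sum_{t\le T}w_t-O(1). \tag{5}$$
Since $\sqrt{v_t}\le\max_{k\le t}|g_k|=o(t)$, the sum diverges.

**(b)** Let $c=\mathbb P(g_1\ne0)/2>0$. Eventually $n_t\ge ct$. Also $v_{t+1}\ge v_tn_t/(n_t+1)$, so (2) holds with $W_t=ct$ and a path-dependent $k_0$. Thus (5) holds. Moreover,
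$$\sum_{k\le t}g_k^2\le\max_{k\le t}|g_k|\sum_{k\le t}|g_k|=o(t^2).$$
Hence $v_t=o(t)$ and $w_t\sqrt t\to\infty$, so (5) gives $x_T/\sqrt T\to-\infty$.

**(c)** Lemma 1(iii) and (v), with $Y_k=g_k^2$, give $\sum_{t\le T}v_t=O(T)$. By Jensen's inequality, $\liminf_T\frac1T\sum_{t\le T}w_t>0$. Since $W_t\to\infty$, for every $q$ we have
$$\limsup_T\frac1T\sum_{t\le T}e_t\le\mathbb E\big[(|g_1|+\mu)\mathbf 1\{Q_0>q\}\big].$$
The right side tends to zero as $q\to\infty$. Because $w_t\le1/\epsilon$, the error term in (3) with $\lambda_t=\alpha_t$ is $o(T)$, and $x_T\to-\infty$. ∎

## D Proof of Theorem 3

### D.1 Part (a)

Put
$$A_t=\sum_{k\le t}w_k,\qquad b_t=\log(t+15)\log\log(t+15),\qquad\zeta_t=\frac1{A_tb_t}.$$
If $x_t$ is bounded below, the partial sums of $\alpha_tu_t$ are bounded above. Since $\zeta_t$ decreases, summation by parts shows that the partial sums of $\zeta_t\alpha_tu_t$ are also bounded above. By (3) with $\lambda_t=\zeta_t\alpha_t$, this is impossible once we show that, almost surely,
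$$\sum_t\zeta_tw_t=\infty\qquad\text{and}\qquad\sum_t\zeta_tw_te_t<\infty. \tag{6}$$

For large $t$ and $t-W_t/3\le k\le t$, we have $W_k\ge2W_t/3$, so (2) gives $w_t\le e^{1/2}w_k$. Therefore
$$\frac{w_t}{A_t}\le\frac6{W_t},\qquad\zeta_tw_t=O\Big(\frac1{t\log\log t}\Big). \tag{7}$$

By Lemma 1(i), $v_t\le W_t^{-1}\big(\sum_{k\le t}|g_k|\big)^2=O(t\log t)$. Thus $A_T\ge T^{1/3}$ eventually. By (7), $\log(A_t/A_{t-1})\le2w_t/A_t$ for large $t$, so
$$\sum_{t\le T}\frac{w_t}{A_t}\ge\frac16\sum_{t\le T}\frac1t-O(1).$$
Summation by parts against the decreasing sequence $1/b_t$ preserves this comparison. Since $\sum_t1/(tb_t)=\infty$, the first part of (6) follows.

For the second part, Lemma 3 with $\phi(t)=t$ gives $Q_{t-1}\le t$ eventually. Also, for large $t$, $e_t\ne0$ requires $Q_{t-1}>c't/\log t$ for a constant $c'>0$. By stationarity,
$$\mathbb E\sum_{t\ge16}\frac{(|g_t|+\mu)\mathbf 1\{c't/\log t<Q_{t-1}\le t\}}{t\log\log t}=\mathbb E\big[(|g_1|+\mu)H(Q_0)\big],$$
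where $H(q)$ is the sum of $1/(t\log\log t)$ over $t\ge16$ with $c't/\log t<q\le t$.

For large $q$, these $t$ lie in $[q,q\log^2q]$, so $H(q)\le3$. For bounded $q$, they lie in a fixed finite set. Hence $H$ is bounded and the expectation is finite. Together with (7), this proves (6). ∎

### D.2 Part (b)

**The stream.** Fix $0<\delta<1/p-1/2$. For $n\ge1$, put
$$J_n=\lceil e^{\sqrt n}\rceil,\qquad L_n=2^{J_n},\qquad P_n=2^{\lceil2\log_2n\rceil+2}L_n.$$
Then $4n^2\le P_n/L_n\le8n^2$ and $\log P_{n+1}\sim\log P_n\sim\log L_n$.

Call a 2-adic integer $z$ *$n$-quiet* if $z\bmod P_n\ge P_n-L_n$, and *quiet* if it is $n$-quiet for some $n$. The quiet set has probability below $1/2$. Being $n$-quiet means that certain binary digits all equal $1$. Setting digits to zero therefore cannot make a non-quiet point quiet.

Let $\nu(z)$ be the number of trailing zeros of $z$, and define
$$F(z)=\begin{cases}-1&\text{if $z$ is quiet,}\\D-2^{(1/2+\delta)\nu(z)}&\text{otherwise.}\end{cases}$$
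Since $p(1/2+\delta)<1$, we have $F\in L^p$. Take $D$ so large that $\mathbb EF>0$, and let $g_t=F(\omega+t)$.

Below, $W^*\ge2/(1-\beta)$ is sufficiently large in terms of $F$, $\beta$ and $\epsilon$. Since eventually $\alpha_t\le2\alpha$, Lemma 2 gives
$$x_T-x_0\ge(1-\beta)\alpha\sum_{t\le T}w_tg_t^--4\alpha\sum_{t\le T}w_tg_t^+-O(1). \tag{8}$$

**Correct movement is slow.** Suppose $\omega+t$ is not quiet and $W_t\ge W^*$. Choose $j$ with $W_t/6<2^j\le W_t/3$. Zeroing the last $j$ digits of $\omega+t$ gives a non-quiet point $\omega+s$ with $0\le t-s<2^j$ and
$$|g_s|\ge2^{(1/2+\delta)j}-D\ge W_t^{1/2+\delta}/12.$$
Lemma 1(ii) yields $w_t\le17W_t^{-\delta}$. Positive gradients occur only at non-quiet points and are at most $D$. Using $W_t\ge W_Tt/T$, we obtain
$$\sum_{t\le T}w_tg_t^+\le34D\,TW_T^{-\delta}+O(1). \tag{9}$$

**Wrong movement is fast.** We claim that almost surely, for all large $S$ and every $n$ satisfying
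$$12\,\mathbb E|F|\le P_n\le S/4,\qquad L_n\ge12W_S\log P_n, \tag{10}$$
we have
$$\sum_{t\le S}w_tg_t^-\ge\frac{c_1S}{n^2},\qquad c_1=\frac1{64(\epsilon+2)}. \tag{11}$$

For $t\le S$ we have $\sqrt{v_t}\le(1-1/(2W_S))\sqrt{v_{t-1}}+|g_t|$. Hence, for large $S$,
$$\sum_{t\le S}\sqrt{v_t}\le2W_S\sum_{t\le S}|g_t|\le3W_SS\,\mathbb E|F|.$$
The interval $[1,S]$ contains at least $S/(2P_n)$ complete $n$-quiet stretches. By Markov's inequality, at least $S/(4P_n)$ of them are entered with $\sqrt v\le12W_SP_n\mathbb E|F|\le P_n^3$. In the second half of each such stretch, Lemma 1(iv) gives $v_t\le1+P_n^6e^{-L_n/(2W_S)}\le2$. Each therefore contributes at least $L_n/(2(\epsilon+2))$, which proves (11).

**Comparison.** Let $T$ be large, so that $W_T\ge W^*$. Let $n$ be the least index with $L_n\ge12W_T\log P_n$. By minimality, $\log P_n\sim\log W_T$ and $n=O((\log\log W_T)^2)$ as $W_T\to\infty$. For sufficiently large $W^*$ we thus have
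$$12\,\mathbb E|F|\le P_n\le W_T^2/4,\qquad n^2\le W_T^{\delta/2}.$$
If $4P_n\le T$, then (11) with $S=T$ gives
$$\sum_{t\le T}w_tg_t^-\ge c_1TW_T^{-\delta/2}. \tag{12}$$

Otherwise $W_T\ge\sqrt T$. Let $m$ be the largest index with $S:=4P_m\le T$. Then $S=T^{1-o(1)}$ and $m=O((\log\log S)^2)$. We have $L_m\ge S/(32m^2)$, whereas $W_S\log P_m=O(S/\log^cS)$. So (10) holds for $m$ and $S$ once $T$ is large. Now (11) gives a lower bound $T^{1-o(1)}$, which again implies (12).

Insert (9) and (12) in (8). For sufficiently large $W^*$, there is $c_2>0$ with
$$x_T-x_0\ge c_2TW_T^{-\delta/2}-O(1).$$
This tends to $+\infty$ because $W_T\le T$. ∎

## E Proof of Theorem 4

Put $\kappa=1/p-1/2\in(0,1/2]$. The condition in the theorem reads $\inf_t\alpha_tW_t^{1-\kappa}>0$.

### E.1 Sufficiency

Write $G_t=G(\xi_t)$ and let $\mathbf x^*$ minimize $f$. In the first two steps we fix one component and put $r_t=1/w_t$.

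**Step 1: size and variation of the denominator.** For $R>0$, let $Y_k=G_k^p\mathbf 1\{G_k>R\}$, and define $z_t$ as in Lemma 1(v). Minkowski's inequality, the bound $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ and Lemma 1(iii) give
$$\sqrt{v_t}\le R+\Big(\sum_ka_{t,k}^{p/2}Y_k\Big)^{1/p}\le R+c_0W_t^\kappa z_t^{1/p}.$$
By Lemma 1(v) and Jensen's inequality, $\limsup_T\frac1T\sum_{t\le T}z_t^{1/p}\le(20\,\mathbb EY_1)^{1/p}$. Also $W_Tz_T^{1/p}\le T\big(\frac1T\sum_{k\le T}Y_k\big)^{1/p}$. Since $W_t\to\infty$, and $\mathbb EY_1\to0$ as $R\to\infty$, we obtain
$$\sum_{t\le T}W_t^{-\kappa}r_t=o(T),\qquad W_T^{1-\kappa}r_T=o(T). \tag{13}$$

We have $(r_t-r_{t-1})^-\le r_{t-1}/W_t$. Using $|y|=y+2y^-$ and summing by parts,
$$V_T:=\sum_{t=2}^TW_t^{1-\kappa}|r_t-r_{t-1}|\le W_T^{1-\kappa}r_T+2\sum_{t<T}W_t^{-\kappa}r_t=o(T). \tag{14}$$

**Step 2: regret.** Projection onto an interval gives
$$2\alpha_tu_t(x_t-x^*)\le(x_{t-1}-x^*)^2-(x_t-x^*)^2.$$
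Multiply by $r_t/\alpha_t$ and sum. Since $1/\alpha_t$ is nondecreasing and is $O(W_t^{1-\kappa})$, (13) and (14) yield
$$\sum_{t\le T}r_tu_t(x_t-x^*)\le\frac{\operatorname{diam}(\mathcal X)^2}2\Big(\frac{r_T}{\alpha_T}+\sum_{t=2}^T\frac{|r_t-r_{t-1}|}{\alpha_t}\Big)=o(T).$$

Let $m_t=(1-\beta)\sum_{k\le t}\beta^{t-k}g_k$. For inner momentum, $r_tu_t=m_t$. For outer momentum, we use $|g_k|w_k\le\sqrt{W_k}\le W_j^{1-\kappa}$ for $j\ge k$ to get
$$\sum_{t\le T}|r_tu_t-m_t|\le\sum_{k<j\le t\le T}\beta^{t-k}\sqrt{W_k}\,|r_j-r_{j-1}|\le\frac{V_T}{(1-\beta)^2}=o(T).$$
Adding over the components, in both cases
$$\sum_{t\le T}\langle\mathbf m_t,\mathbf x_t-\mathbf x^*\rangle\le o(T). \tag{15}$$

**Step 3: removing the momentum.** Because $\alpha_t\to0$,
$$\sum_{t\le T}\|\mathbf x_t-\mathbf x_{t-1}\|\le\epsilon^{-1}\sum_{k\le T}\alpha_kG_k=o(T).$$
Set $\mathbf x_k=\mathbf x_0$ for $k<0$. For fixed integers $i$ and $j$, it follows that
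$$\sum_{k\le T}G_k\|\mathbf x_{k+i}-\mathbf x_{k+j}\|=o(T). \tag{16}$$
Indeed, terms with $G_k\le R$ contribute $o(T)$. The others contribute at most $\operatorname{diam}(\mathcal X)\,T\,\mathbb E[G_1\mathbf 1\{G_1>R\}]+o(T)$, and $R$ is arbitrary.

The left side of (15) equals
$$(1-\beta)\sum_{j\ge0}\beta^j\sum_{k\le T-j}\langle\mathbf g_k,\mathbf x_{k+j}-\mathbf x^*\rangle.$$
Each inner sum differs from $\sum_{k\le T}\langle\mathbf g_k,\mathbf x_{k-1}-\mathbf x^*\rangle$ by $o(T)$ for fixed $j$, and by $O(T)$ uniformly in $j$. Dominated convergence, convexity and the ergodic theorem now give
$$\sum_{k\le T}l(\mathbf x_{k-1},\xi_k)\le\sum_{k\le T}l(\mathbf x^*,\xi_k)+o(T)=Tf(\mathbf x^*)+o(T). \tag{17}$$

**Step 4: passing to the expected loss.** Fix $n$ and let
$$Z_k=\sup_{\mathbf x\in\mathcal X}\Big|\frac1n\sum_{j=0}^{n-1}l(\mathbf x,\xi_{k+j})-f(\mathbf x)\Big|.$$
The $L^1$ ergodic theorem on a finite net of $\mathcal X$, together with the Lipschitz bound, shows that $\mathbb EZ_1\to0$ as $n\to\infty$. By (16) and the ergodic theorem for $Z_k$,
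$$\sum_{k\le T}f(\mathbf x_{k-1})\le\frac1n\sum_{j=0}^{n-1}\sum_{k\le T}l(\mathbf x_{k-1},\xi_{k+j})+\sum_{k\le T}Z_k=\sum_{k\le T}l(\mathbf x_{k-1},\xi_k)+T\,\mathbb EZ_1+o(T).$$
Combine this with (17) and let $n\to\infty$. ∎

### E.2 Necessity

Suppose $\alpha_TW_T^{1-\kappa}\to0$ along a subsequence, and take all limits in $T$ along it. Since $\alpha_T\gtrsim1/\sqrt T$ and $1-\kappa\ge1/2$, we have $W_T=o(T)$. We construct losses $g_tx$ on $\mathcal X=[-1,1]$.

**Construction.** Start with $F_0\equiv1$ and $T_0=1$. Given $F_{n-1}$, put $D=\max(1,\|F_{n-1}\|_\infty)$. We choose a small power of one half $\eta$, then a large $\Lambda$, and then a large $T=T_n$.

Let $N$ be the power of two in $(W_T/6,W_T/3]$, and put
$$\rho=\max(1,\alpha_TN),\qquad C=\Lambda^2\rho\sqrt N.$$
Let $L$ be the least power of two that is at least $\Lambda\rho/\alpha_T$, and put $P=L/\eta$. Then $L\ge\Lambda N$ and $P=o(T)$. Call the first $L$ positions of each period of length $P$ quiet. Set $F_n=-1$ at quiet positions, $F_n=-C$ at the other multiples of $N$, and $F_n=F_{n-1}$ elsewhere.

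We have
$$\|F_n-F_{n-1}\|_{L^p}\le2D\eta^{1/p}+(C+D)N^{-1/p},\qquad CN^{-1/p}=\Lambda^2\max(N^{-\kappa},\alpha_TN^{1-\kappa})\to0.$$
The probability that $F_n$ and $F_{n-1}$ differ in the first $2T_{n-1}$ steps is at most $\eta+o(1)$. We can therefore make both the norm and this probability at most $4^{-n}$. Lemma 4 gives a stream in $L^p$ with mean $\mu\ge2/3$. Almost surely, for all large $n$, it agrees with $F_n$ on $[1,2T_n]$.

**The denominator on $[T,2T]$.** On this interval, $3N\le W_t\le12N$. Every non-quiet time is fewer than $N$ steps after an entry $-C$, so Lemma 1(ii) gives
$$w_t\le\frac5{\Lambda^2\rho}\qquad\text{at non-quiet times.} \tag{18}$$

By Lemma 1(i), a set of times spaced at least $N$ apart has total weight at most $1/W_t+1/N\le2/N$. Hence $v_t\le D^2+2\Lambda^4\rho^2$. In the second half of a quiet stretch contained in $(T,2T]$, Lemma 1(iv) gives, for large $\Lambda$,
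$$v_t\le1+(D^2+2\Lambda^4\rho^2)e^{-\Lambda/24}\le4\rho^2. \tag{19}$$

**The iterate stays on the wrong side.** Split each unprojected step into a leftward part, due to positive gradients, and a rightward part, due to negative ones.

Positive gradients are at most $D$ and occur only at non-quiet times. By (18) and Lemma 2, the leftward parts over any $2P$ consecutive steps in $[T,2T]$ total at most
$$2P\alpha_T\frac{10D}{\Lambda^2\rho}+\frac{\alpha_TD}{(1-\beta)\epsilon}\le\frac{40D}{\eta\Lambda}+o(1)\le1,$$
for large $\Lambda$ and $T$. The second term on the left accounts for gradients before time $T$.

By (19), the rightward parts over a complete quiet stretch total at least
$$(1-\beta)\,\alpha_{2T}\,\frac L2\cdot\frac1{(\epsilon+2)\rho}\ge\frac{(1-\beta)\Lambda}{2(\epsilon+2)}\inf_t\frac{\alpha_{2t}}{\alpha_t}>3,$$
again for large $\Lambda$.

Unless the new iterate equals $1$, projection can only move it to the right. The iterate must therefore visit $1$ during each such stretch, since otherwise its net displacement would exceed the length of $\mathcal X$. Every interval of $2P$ steps contains a complete quiet stretch, so $x_t\ge0$ for all $t\in[T+2P,2T]$. Since $f(x)=\mu x$ and $P=o(T)$,
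$$\limsup_{S\to\infty}\frac1S\sum_{t\le S}\Big(f(x_t)-\min_{\mathcal X}f\Big)\ge\frac\mu4>0\qquad\text{almost surely.}\qquad∎$$
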